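\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bsquare}{\hfill\rule{6pt}{6pt}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\G}{{\bf G}}
\newcommand{\I}{{\bf I}}
\newcommand{\M}{{\bf M}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bL}{{\bf \Lambda}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\supp}{\operatorname{supp}}

\title{Finding all identifiable causal orders in LiNGAM with latent confounders, without faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center} {\bf Abstract} \end{center}
ParceLiNGAM rests on two criteria that detect, without faithfulness, an exogenous variable and a sink variable that have no latent confounder.
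We remove the restriction to unconfounded variables and still assume neither faithfulness nor genericity.
The idea is to run the regressions on smoothed derivatives of the log-modulus of the characteristic function.
For every parameter value and every pattern of confounding, at most $d^3$ such regressions find exactly those ancestral relations among $d$ variables that hold in all latent variable LiNGAMs with the observed distribution.
Under the assumptions of ParceLiNGAM, derivatives of order four suffice, and order three does not.
We give a polynomial-time estimator with a finite-sample guarantee that needs no moments, and we determine all possible total effects.
In contrast, deciding whether a connection strength is identifiable is coNP-complete.

\section{Introduction}\label{sec:intro}
In the linear non-Gaussian acyclic model, LiNGAM, the distribution of the data determines the causal structure \citep{Shimizu06}.
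This is no longer true when there are latent confounders \citep{Hoyer08}, and the aim becomes to learn whatever remains determined.
\citet{Tashiro14} proved that an exogenous variable and a sink variable can be recognized from the independence of regression residuals, provided that no confounder acts on them.
Their two lemmas hold for all parameter values, including those at which the effects along different paths cancel.
Their algorithm, ParceLiNGAM, applies the lemmas to exponentially many subsets of variables in the worst case, and they left computational efficiency and multiple comparisons as open issues.

Later methods can orient confounded edges, but their guarantees assume faithfulness or generic parameters \citep{Saleh20,Schkoda24,Cai26}.
In this paper we allow arbitrary confounding and arbitrary cancellation together.
The main result, Theorem~\ref{thm:main}, characterizes the possible exogenous variables, sink variables and causal orderings by the residuals of linear regressions, and it finds all identifiable ancestral relations with polynomially many of them.
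Under faithfulness it returns the whole ancestor relation.
Without faithfulness it can find relations that no proper subset of the variables reveals.

Section~\ref{sec:background} describes the model and earlier work.
Section~\ref{sec:method} presents the criterion, the algorithm and the computational limits.
Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:conc} concludes.
The proofs are in the appendix.

\section{Background: latent variable LiNGAM}\label{sec:background}
Let $U=\{1,\dots,d\}$ index the observed variables. We consider the model
\begin{equation}
\vx=\B\vx+\bL\bm{f}+\bm{g}+\bm{e}. \label{eq:model}
\end{equation}
The graph with an edge $x_j\to x_i$ whenever $b_{ij}\neq0$ is acyclic.
A {\it causal ordering} is a permutation $k$ of $U$ such that $k(j)<k(i)$ for each such edge.
The external influences $e_1,\dots,e_d$ and the latent confounders $f_1,\dots,f_q$ are mutually independent and non-Gaussian, where constants count as Gaussian.
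They need not have moments or densities.
The vector $\bm{g}$ is independent of them and Gaussian with any covariance. It stands for Gaussian confounders and may be zero.
Each column of $\bL$ has at least two non-zero entries, and no two columns are proportional.
This can always be arranged by merging variables.

The matrix $\A=(\I-\B)^{-1}$ holds the total effects, and
\begin{equation}
\vx=\M\bm{s}+\A\bm{g},\qquad \M=\A[\I,\bL]=[\vm_1,\dots,\vm_N],\qquad N=d+q, \label{eq:mix}
\end{equation}
where $\bm{s}$ stacks $\bm{e}$ and $\bm{f}$. We call the $s_a$ {\it sources}.
The columns $\vm_a$ are non-zero and pairwise non-proportional.
We write $m_{ia}$ for their entries and $\vd_i$ for the $i$-th unit vector.

The {\it width} $w$ is the least positive integer such that the columns of $\bL$ can be split into $w$ linearly independent sets.
\citet{Tashiro14} assume that $\bL$ has full column rank, so their model has $w=1$ and $\bm{g}={\bf 0}$.

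Two models of the form (\ref{eq:model}) are {\it equivalent} if they give $\vx$ the same distribution.
An ordering is {\it admissible} if it is a causal ordering of some model equivalent to the true one.
We call $x_i$ an {\it identifiable ancestor} of $x_j$ if it is an ancestor of $x_j$ in every equivalent model.
This is the same as requiring $k(i)<k(j)$ for every admissible $k$.
Like \citet{Hoyer08}, we put no rank condition on the competing models, since such a condition is not preserved when observed variables are omitted.
Section~\ref{sec:effects} shows what happens if it is imposed.

Earlier methods fall into two groups.
The first tests independence of residuals \citep{Entner11,Tashiro14,Maeda20,Wang23}.
Its strongest guarantee is that of \citet{Wang23}, who recover the graph for generic parameters if no parent shares a confounder with its child.

The second group allows any confounding.
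\citet{Hoyer08} estimate $\M$ by overcomplete independent component analysis (ICA) and search through up to $\binom{N}{d}$ choices of columns.
\citet{Saleh20} assume faithfulness, that is, a non-zero total effect wherever there is a directed path.
They read the ancestors from pairs of rows of $\M$ and list the possible total effects.
\citet{Schkoda24} and \citet{Cai26} replace ICA by rank conditions on bivariate cumulants.
They assume generic coefficients and cumulants, and the order of the cumulants grows with the number of confounders of a pair.
\citet{Tramontano24} give graphical criteria for generic identifiability of effects.
\citet{Dai26} characterize when two graphs generate the same set of distributions, and learn this class from the ranks of a generic mixing matrix.
Our question concerns one given distribution, which may be exceptional.

\section{A method complete for all parameter values}\label{sec:method}

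\subsection{Identification of causal orders of variables that may be confounded}\label{sec:ident}
Let $\varphi$ be the characteristic function of $\vx$.
Fix $r>0$ such that $|\varphi|\ge1/2$ on $Q=[-2r,2r]^d$, and put $\psi=\log|\varphi|$ on $Q$.\footnote{Such an $r$ exists by continuity. If the $x_i$ have unit variance, $r=1/(2d)$ works, because $|\varphi(\vt)|\ge1-{\rm var}(\vt^T\vx)/2$.}
Let $\rho(\vz)=\prod_i\kappa(z_i)$, where $\kappa$ is the probability density proportional to $\exp\{-1/(1-z^2)\}$ on $(-1,1)$.
Fix an integer $K\ge3$. For each of the $D=\binom{d+K-1}{K}$ multi-indices $\alpha$ with $|\alpha|=K$, define
\begin{equation}
y_\alpha=\int\psi(\vt-h\vz)\,\partial^\alpha\rho(\vz)\,d\vz
=h^K\partial_{\vt}^\alpha\int\psi(\vt-h\vz)\rho(\vz)\,d\vz. \label{eq:y}
\end{equation}
We take $(\vt,h)$ uniform on $(-r,r)^d\times(0,r)$, so that the $y_\alpha$ are bounded random variables.
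Their second moment matrix $\G=[E(y_\alpha y_\beta)]$ depends only on the distribution of $\vx$.
We identify $\vp\in\mathbb{R}^D$ with the homogeneous polynomial, or form, $p(\vv)=\sum_\alpha p_\alpha\vv^\alpha$.

The first lemma takes the place of the Darmois--Skitovitch theorem.
\begin{lem}\label{lem:gram}
There is a positive definite $N\times N$ matrix $\bH$ such that, for all $\vp$,
\[
\vp^T\G\vp=\sum_{a,b}H_{ab}\,p(\vm_a)p(\vm_b).
\]
In particular, $\vp^T\G\vp=0$ if and only if $p$ vanishes at every column of $\M$.
\end{lem}
We denote the smallest eigenvalue of the matrix $\bH$ constructed in the proof by $\gamma$.
The proof adapts a classical elimination argument \citep{Kagan73}.
Derivatives of $\log\varphi$ are an established tool in ICA \citep{Yeredor00,Comon06,Goyal14}.

Now let $j\in S\subseteq U$.
Regress $y_{K\vd_j}$, without intercept, on all $y_\alpha$ such that $\alpha_i>0$ for some $i\in S\setminus\{j\}$.
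The mean squared residual is
\begin{equation}
R(j,S)=\min_{p\in\mathcal{P}(j,S)}\vp^T\G\vp, \label{eq:R}
\end{equation}
where $\mathcal{P}(j,S)$ consists of the forms $v_j^K+\sum_{i\in S\setminus\{j\}}v_i\,p_i(\vv)$ with each $p_i$ a form of degree $K-1$.
Note that the variables outside $S$ still take part in the regressors.

We say that $x_j$ has a {\it private source} in $S$ if $\supp(\vm_a)\cap S=\{j\}$ for some $a$.
The next two lemmas show that the residual detects private sources at an order that does not depend on $d$.
\begin{lem}\label{lem:sep}
Let $K\ge2w+2$. For each $a$ there is a form $\pi_a$ of degree $K-1$ with $\pi_a(\vm_a)=1$ and $\pi_a(\vm_b)=0$ for all $b\ne a$.
\end{lem}
This is an elementary bound of the Segre type; see \citet{Nagel20} for general results.
\begin{lem}\label{lem:private}
If $x_j$ has a private source in $S$, then $R(j,S)>0$.
The converse holds if $K\ge2w+2$.
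For any $K\geq 3$, if $x_j$ has no descendant in $S\setminus\{j\}$, then $R(j,S)\ge\gamma$.
\end{lem}

Call a $d\times d$ matrix $\A'$ a {\it triangular basis} if its columns are multiples of columns of $\M$, its diagonal entries are one, and some simultaneous permutation of rows and columns makes it lower triangular.
The following description is essentially that of \citet{Hoyer08} and rests on the identifiability of the columns of $\M$ \citep{Eriksson04}.
We include a proof to cover our assumptions.
\begin{lem}\label{lem:equiv}
The connection strength matrices of the equivalent models are exactly the matrices $\I-\A'^{-1}$, where $\A'$ is a triangular basis.
Up to order and scale, the columns of the corresponding $\bL'$ are $\A'^{-1}\vm_a$, where $\vm_a$ runs over the columns not used in $\A'$.
\end{lem}

We can now state the main result.
\begin{thm}\label{thm:main}
Assume model (\ref{eq:model}) with arbitrary parameter values, and let $K\ge2w+2$.
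In particular, $K=4$ is allowed whenever $\bL$ has full column rank.
For $j\in U$, start from $S=U$ and repeatedly delete any $i\in S\setminus\{j\}$ with $R(i,S)>0$, until there is none. Let $S_j$ be the remaining set. Then:
\begin{enumerate}
\item[(a)] An ordering $k$ is admissible if and only if $R(j,\{i:k(i)\le k(j)\})>0$ for all $j$.
\item[(b)] The set $S_j$ does not depend on the order of deletion, and $x_i$ is an identifiable ancestor of $x_j$ if and only if $i\in S_j\setminus\{j\}$.
Moreover, in some admissible ordering these are all the predecessors of $x_j$.
\item[(c)] The variable $x_j$ has no observed parent in some equivalent model if and only if $S_j=\{j\}$.
It has no observed child in some equivalent model if and only if $R(j,U)>0$.
\end{enumerate}
\end{thm}
Part (c) is the counterpart of Lemmas~1 and~2 of \citet{Tashiro14} for variables that may be confounded.
By part (b), no method that is correct for all models (\ref{eq:model}) can report an additional ancestor.
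Computing all the $S_j$ takes at most $d^3$ regressions.

Under faithfulness, every source that has a non-zero coefficient in an ancestor of $x_j$ also has one in $x_j$.
No ancestor is then ever deleted, and (b) gives back the identifiability of all ancestors proved by \citet{Saleh20}.

The order $2w+2$ cannot be lowered.
Take $d=2$ and the columns $(0,1)^T$ and $(1,l)^T$ for $l=1,\dots,2w+1$.
This model has width $w$, and by Lemma~\ref{lem:equiv} its only admissible ordering puts $x_1$ first.
Exchanging the coordinates gives a model in which $x_2$ must be first.
A non-zero form of degree $K$ in two variables vanishes on at most $K$ lines.
So for $3\le K\le2w+1$, Lemma~\ref{lem:gram} shows that the $y_\alpha$ satisfy no linear relation in either model.

For fixed $w$ the regressions have polynomial size.
When $w$ is large, they can be kept small by a random projection.
\begin{lem}\label{lem:pair}
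Let $K\ge\max(3,d+q)$, $j\in S$ and $|S|\ge2$.
For almost every $\vu$ the following holds.
Compute $\G$ for the pair $(x_j,\sum_{i\in S\setminus\{j\}}u_ix_i)$ in place of $\vx$.
Then the residual $R(1,\{1,2\})$ of this pair is positive if and only if $x_j$ has a private source in $S$.
\end{lem}
Thus, for any $\bL$, the conclusions of Theorem~\ref{thm:main} can be reached with regressions on only $\max(3,d+q)$ regressors. An upper bound may be used for $q$.

\subsection{An estimation algorithm robust against cancellation}\label{sec:alg}
Let $\hat\varphi$ be the empirical characteristic function of $n$ independent observations, and let $\hat\psi=\log\max(|\hat\varphi|,1/2)$.
Let $\bm{\sigma}(\vz)\in\mathbb{R}^D$ have the entries $\partial^\alpha\rho(\vz)/\rho(\vz)$, and put $\mu=\int\|\bm{\sigma}\|^2\rho$.
This is a known constant.
It is finite because each $\kappa^{(l)}/\kappa$ is rational with poles only at $\pm1$, where $\kappa$ vanishes to infinite order.
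Each entry of $\bm{\sigma}$ is a product of at most $K$ such ratios, so $\mu=O(d^K)$ for fixed $K$.

\medskip
\noindent\rule{\columnwidth}{0.5mm}\\
Algorithm~1: Estimation of the identifiable ancestors\\
\rule{\columnwidth}{0.5mm}\\
{\bf INPUT:} $n$ observations, $r$, an order $K$, a ridge parameter $\eta>0$ and a threshold $\tau>0$
\begin{enumerate}
\item For $l=1,\dots,n$, independently draw $(\vt_l,h_l)$ uniformly from $(-r,r)^d\times(0,r)$ and $\vz_l,\vz_l'$ from $\rho$. Let $\hat\G$ be the symmetric part of
\begin{equation}
\frac1n\sum_{l=1}^n\hat\psi(\vt_l-h_l\vz_l)\,\hat\psi(\vt_l-h_l\vz'_l)\,\bm{\sigma}(\vz_l)\bm{\sigma}(\vz'_l)^T. \label{eq:Ghat}
\end{equation}
If $\hat\G+2\eta\I$ is not positive definite, stop and report no relations.
\item For each $j\in U$, set $S:=U$ and do the following:
\begin{enumerate}
\item For each $i\in S\setminus\{j\}$, compute $\hat R(i,S)=\min_{p\in\mathcal{P}(i,S)}\vp^T(\hat\G+2\eta\I)\vp$.
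\item If $\hat R(i,S)>\tau$ for some such $i$, delete one of them from $S$ and return to (a). Otherwise set $\hat S_j:=S$.
\end{enumerate}
\end{enumerate}
{\bf OUTPUT:} The relations ``$x_i$ is an ancestor of $x_j$'' for $i\in\hat S_j\setminus\{j\}$\\
\rule{\columnwidth}{0.5mm}
\medskip

The algorithm takes $O(n^2d+nD^2+d^3D^3)$ operations, which is polynomial for fixed $K$.
Let $\gamma_*$ be the smallest positive value among the $R(j,S)$.
Let $L$ be such that, whenever $R(j,S)=0$, some minimizer in (\ref{eq:R}) has $\|\vp\|\le L$.
\begin{thm}\label{thm:sample}
Assume model (\ref{eq:model}). Let $0<\varepsilon<1$ and $\eta=4\mu/\sqrt{n\varepsilon}$.
With probability at least $1-\varepsilon$, both of the following hold.
\begin{enumerate}
\item[(a)] If $\tau<\gamma$, every reported relation is true, whatever $K\ge3$ and $w$ are.
\item[(b)] If $K\ge2w+2$, $\tau<\gamma_*$ and $n\ge144\mu^2L^4/(\varepsilon\tau^2)$, then $\hat S_j=S_j$ for all $j$.
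\end{enumerate}
For fixed $d,q,r,K$, the constant $\gamma$ is bounded away from zero on every compact family of models, where the distributions of the sources carry the topology of weak convergence.
\end{thm}
One event covers all the comparisons that the algorithm makes, so no correction for multiplicity is needed.
With $\varepsilon=n^{-1/2}$ and $\tau=n^{-1/8}$, part (b) gives consistency at every parameter value.
With the same choice, part (a) shows that the probability of reporting a false relation tends to zero {\it uniformly} on compact families, and these may contain exact and near cancellations.
The constants $\gamma$, $\gamma_*$ and $L$ depend on the distribution, and we do not claim polynomial bounds on them in terms of $d$.

\subsection{Total effects and connection strengths}\label{sec:effects}
The sets $S_j$ also determine what can be known about total effects.
\begin{thm}\label{thm:total}
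Under the assumptions of Theorem~\ref{thm:main}, the values taken by the $j$-th column of $\A$ over all equivalent models form the set
\[
\mathcal{A}_j=\{\vm_a/m_{ja}:\ \supp(\vm_a)\cap S_j=\{j\}\}.
\]
All these sets can be computed from $\G$ by linear algebra and one $N\times N$ eigenvalue problem.
\end{thm}
A row or column of $\B$ is zero exactly when that row or column of $\A$ is a unit vector.
Hence $x_j$ has no observed child in {\it any} equivalent model if and only if $\mathcal{A}_j=\{\vd_j\}$.
It has no observed parent in any of them if and only if all vectors in $\bigcup_{i\ne j}\mathcal{A}_i$ vanish at $j$.

Three neighbouring questions are hard, even when one model is given exactly.
\begin{thm}\label{thm:hard}
Let the input be two indices $i,j$ and the rational matrices $\B$ and $\bL$ of a model, where $\bL$ has full column rank.
\begin{enumerate}
\item[(a)] It is coNP-complete to decide whether $b_{ij}$ is the same in all equivalent models.
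It is NP-complete to decide whether $x_j$ is an ancestor of $x_i$ in at least one of them.
Both statements remain true if only models with $\bL'$ of full column rank are counted.
\item[(b)] It is coNP-complete to decide whether $x_j$ is an ancestor of $x_i$ in all those equivalent models whose $\bL'$ has full column rank.
\end{enumerate}
\end{thm}
So the rank condition plays two different roles.
As a property of the true model, it makes order four sufficient.
As a restriction on the competing models, it can rule out further orderings.
These can be found by enumerating the triangular bases, but not in polynomial time unless P${}={}$NP.

\section{Examples}\label{sec:examples}
First consider
\[
x_1=f+e_1,\qquad x_2=x_1-f+e_2,\qquad x_3=x_2-x_1+2f+e_3.
\]
This model has $w=1$, and every edge is confounded.
Since $x_2=e_1+e_2$ and $x_3=e_2+e_3+f$, the columns of $\M$ are $(1,1,0)^T$, $(0,1,1)^T$, $(0,0,1)^T$ and $(1,0,1)^T$.
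Each pair of variables is distributed as in a model with one confounder and no edge.
Every variable is therefore confounded in every subset of size two or three, and ParceLiNGAM finds no order.
The pairwise rule of \citet{Saleh20} finds no directed path, and a bivariate cumulant test sees a distribution that needs no edge.
However, the forms
\[
v_1^3(v_1-v_2-v_3)\in\mathcal{P}(1,U),\qquad v_2^3(v_2-v_1-v_3)\in\mathcal{P}(2,U)
\]
vanish at all four columns.
Thus $R(1,U)=R(2,U)=0$ and $S_3=U$, so both $x_1$ and $x_2$ are identifiable ancestors of $x_3$.
Also $S_1=\{1\}$ and $S_2=\{2\}$, so the order of $x_1$ and $x_2$ cannot be identified.

The example extends to any $d\ge3$, still with one confounder.
Take the columns $\vd_i+\vd_{i+1}$ for $i<d$ and $\vd_d$, which form $\A$, together with $\vd_d+\vd_1$.
Only $x_d$ has a private source in $U$, so all other variables are identifiable ancestors of $x_d$.
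Now arrange $U$ on a cycle.
A proper subset with at least two elements has two elements with a neighbour outside it, and both have private sources in it.
So in the marginal model of a proper subset, the deletion for $j$ always ends at $\{j\}$.
No proper subset of the variables has any identifiable ancestral relation.

Second, consider $x_3=f+e_3$, $x_1=x_3-f+e_1$ and $x_2=f+e_2$.
The columns are $\vd_1$, $\vd_2$, $\vd_1+\vd_3$ and $\vd_2+\vd_3$.
By Theorem~\ref{thm:main}(a), the admissible orderings are the four in which $x_3$ is not last.
No pair has an identifiable order, yet the distribution shows that $x_3$ causes at least one of $x_1$ and $x_2$.
Part (a) thus contains information that a matrix of pairwise orders cannot express.

\section{Conclusions}\label{sec:conc}
We extended the faithfulness-free criteria behind ParceLiNGAM to confounded variables.
The resulting method finds every identifiable ancestral relation at every parameter value, and under the assumptions of ParceLiNGAM it runs in polynomial time.
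Our results are theoretical, and we report no numerical experiments.
The degree of the polynomial and the constants in the sample bound are large, and reducing them is the main step toward practical use.

\section*{Appendix}
We use two classical facts, both of which can be found in \citet{Kagan73}.
\begin{thm}[Marcinkiewicz; Cram\'er]\label{thm:classic}
(i) If a characteristic function equals the exponential of a polynomial in a neighbourhood of zero, the distribution is Gaussian.
(ii) If a sum of two independent random variables is Gaussian, both are Gaussian.
\end{thm}

\subsubsection*{Proof of Lemma~\ref{lem:gram}}
i) Let $\varphi_a$ be the characteristic function of $s_a$, and let ${\bf \Gamma}$ be the covariance matrix of $\A\bm{g}$.
By (\ref{eq:mix}),
\[
|\varphi(\vt)|=\exp(-\vt^T{\bf \Gamma}\vt/2)\prod_a|\varphi_a(\vm_a^T\vt)|.
\]
All factors are at most one, so each is at least $1/2$ on $Q$.
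Put $\psi_a=\log|\varphi_a|$. On the open interval $J_a=\{\vm_a^T\vt:\vt\in(-r,r)^d\}$, which contains zero, define
\[
\psi_{a,h}(u)=\int\psi_a(u-h\vm_a^T\vz)\rho(\vz)\,d\vz .
\]
The function $\vt\mapsto\psi_{a,h}(\vm_a^T\vt)$ is the convolution of a continuous function with a smooth kernel.
Hence it is infinitely differentiable, and so is $\psi_{a,h}$.
Since $K\ge3$, the Gaussian factor contributes nothing to (\ref{eq:y}), and
\[
y_\alpha=\sum_a\vm_a^\alpha\,\xi_a,\qquad \xi_a=h^K\psi_{a,h}^{(K)}(\vm_a^T\vt).
\]
Differentiating $K$ times in the direction $\bar{\vm}_a=\vm_a/\|\vm_a\|^2$ gives
\begin{equation}
\xi_a=\int\psi_a\big(\vm_a^T(\vt-h\vz)\big)\,(\bar{\vm}_a^T\nabla)^K\rho(\vz)\,d\vz. \label{eq:xi}
\end{equation}
Thus $\xi_a$ is bounded and continuous in $(\vt,h)$.
As $\sum_\alpha p_\alpha y_\alpha=\sum_ap(\vm_a)\xi_a$, the identity holds with $H_{ab}=E(\xi_a\xi_b)$.

ii) Suppose that $\vc^T\bH\vc=0$ and $c_a\ne0$ for some $a$.
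By continuity, $\sum_bc_b\psi_{b,h}^{(K)}(\vm_b^T\vt)=0$ for all $\vt\in(-r,r)^d$ and $h\in(0,r)$.
For each $b\ne a$, choose $\vu_b$ with $\vu_b^T\vm_b=0$ and $\vu_b^T\vm_a=1$. This is possible because the two columns are not proportional.
The operator $\prod_{b\ne a}\vu_b^T\nabla_{\vt}$ removes every term but one and leaves $\psi_{a,h}^{(K+N-1)}=0$ on $J_a$.
So $\psi_{a,h}$ is a polynomial of degree less than $K+N-1$ for every $h$.
As $h\to0$, it converges pointwise to $\psi_a$, which is therefore also a polynomial on $J_a$.

Now $\exp(2\psi_a)$ is the characteristic function of $s_a-s_a'$, where $s'_a$ is an independent copy of $s_a$.
By Theorem~\ref{thm:classic}, $s_a-s_a'$ is Gaussian, and then so is $s_a$.
This contradiction shows that $\bH$ is positive definite. \bsquare

\subsubsection*{Proof of Lemma~\ref{lem:sep}}
Since $\A$ is invertible, the columns of $\M$ split into $w+1$ linearly independent sets.
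For the set containing $\vm_a$, take a linear form that is one at $\vm_a$ and zero at the other members.

Extend each of the other $w$ sets $F$ to a basis of $\mathbb{R}^d$, and consider the coordinate functions of that basis.
If $\vm_a$ has a non-zero coordinate on a basis vector outside $F$, take the square of that coordinate.
Otherwise $\vm_a$ has at least two non-zero coordinates, because it is not proportional to a member of $F$, and we take the product of two of them.
In both cases we obtain a quadratic form that vanishes on $F$ but not at $\vm_a$.

The product of all these forms has degree $2w+1$ and vanishes at every column except $\vm_a$.
Multiply it by $(\vm_a^T\vv)^{K-2w-2}$ and normalize. \bsquare

\subsubsection*{Proof of Lemma~\ref{lem:private}}
i) Let $\supp(\vm_a)\cap S=\{j\}$.
Every $p\in\mathcal{P}(j,S)$ has $p(\vm_a)=m_{ja}^K$, so Lemma~\ref{lem:gram} gives $R(j,S)\ge\gamma m_{ja}^{2K}>0$.
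If $x_j$ has no descendant in $S\setminus\{j\}$, this applies to the $j$-th column of $\A$, whose $j$-th entry is one.

ii) Let $K\ge2w+2$, and suppose that $x_j$ has no private source in $S$.
For each $a$ with $m_{ja}\ne0$, choose $i(a)\in S\setminus\{j\}$ with $m_{i(a)a}\ne0$. The form
\[
p(\vv)=v_j^K-\sum_{a:\,m_{ja}\ne0}\frac{m_{ja}^K}{m_{i(a)a}}\,v_{i(a)}\,\pi_a(\vv)
\]
lies in $\mathcal{P}(j,S)$ and vanishes at every column. Hence $R(j,S)=0$ by Lemma~\ref{lem:gram}. \bsquare

\subsubsection*{Proof of Lemma~\ref{lem:equiv}}
i) Equivalent models have the same $\G$ for every $K\ge3$.
By Lemma~\ref{lem:gram}, the same forms of degree at least three vanish on their columns.
Suppose that a column $\vm'$ of one model is not proportional to any column of the other.
For each column of the other model, take a linear form that vanishes there but not at $\vm'$.
The cube of their product gives a contradiction.
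So the two models have the same columns up to order and scale.
Hence $\A'=(\I-\B')^{-1}$ is a triangular basis, and $\A'\bL'$ consists of the remaining columns.

ii) Conversely, let $\A'$ be a triangular basis, and let $\M'$ collect the unused columns.
Relabelling and rescaling the sources turns (\ref{eq:mix}) into $\vx=\A'\bm{e}'+\M'\bm{f}'+\A\bm{g}$.
Multiplying by $\A'^{-1}$ gives (\ref{eq:model}) with $\B'=\I-\A'^{-1}$, $\bL'=\A'^{-1}\M'$ and $\bm{g}'=\A'^{-1}\A\bm{g}$.
The matrix $\B'$ is strictly lower triangular in any ordering that makes $\A'$ lower triangular.
The columns of $[\I,\bL']$ are non-zero and pairwise non-proportional, which gives the conditions on $\bL'$. \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:private}, $R(j,S)>0$ if and only if $x_j$ has a private source in $S$.
We use two observations.
First, a private source of $x_j$ in $S$ is also private in each subset of $S$ that contains $j$.
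Second, in every non-empty $S$ some variable has a private source, namely the last one in a true causal ordering.
These facts make the deletion sequences an antimatroid, and the proof of (b) is the usual greedy argument for such structures \citep{Korte91}.

(a) By Lemma~\ref{lem:equiv}, $k$ is admissible if and only if some triangular basis is lower triangular in the ordering $k$.
Such a basis exists if and only if, for each $j$, some column of $\M$ is non-zero at $j$ and zero at all $i$ with $k(i)<k(j)$.
This is the stated condition.

By the second observation, any sequence of deletions of variables with private sources can be continued until no variable remains.
By (a), the complete sequence read backwards is an admissible ordering.

(b) Let $S$ be the set at which some run stops, and let $k$ be admissible.
Let $l$ be the last element of $S$ under $k$.
By (a) and the first observation, $x_l$ has a private source in $S$.
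Since the run has stopped, $l=j$.
So all elements of $S\setminus\{j\}$ precede $j$ in every admissible ordering, and $x_j$ has a private source in $S$.

Now continue the run by deleting $j$ and then the rest.
This gives an admissible ordering in which the predecessors of $j$ are exactly $S\setminus\{j\}$.
Thus $S\setminus\{j\}$ is the set of identifiable ancestors, and it does not depend on the run.

(c) A variable has no observed parent in a model if and only if it comes first in some causal ordering of that model.
By (b), $j$ is first in some admissible ordering if and only if $S_j=\{j\}$.
Likewise, a variable has no observed child if and only if it can come last.
If $j$ is last in an admissible ordering, then $R(j,U)>0$ by (a).
If $R(j,U)>0$, delete $j$ first and complete the sequence. \bsquare

\subsubsection*{Proof of Lemma~\ref{lem:pair}}
The pair is a Gaussian vector plus a mixture of the sources with columns $(m_{ja},c_a)^T$, where $c_a=\sum_{i\in S\setminus\{j\}}u_im_{ia}$.
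Drop the zero columns and merge sources with proportional columns. The merged sources are non-Gaussian by Theorem~\ref{thm:classic}(ii).
The proof of Lemma~\ref{lem:gram} used only a representation of this kind, so that lemma applies to the pair.

For almost every $\vu$, we have $c_a=0$ exactly when $\vm_a$ vanishes on $S\setminus\{j\}$.
If there is a private source, some column is proportional to $(1,0)^T$, and the residual is positive as in Lemma~\ref{lem:private}.
Otherwise every non-zero column has $c_a\ne0$.
Then the product of the factors $v_1-(m_{ja}/c_a)v_2$, raised to degree $K$ by a power of $v_1$, lies in $\mathcal{P}(1,\{1,2\})$ and vanishes at all columns. \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:sample}}
i) On $Q$, both $\psi$ and $\hat\psi$ take values in $[-\log2,0]$, and $|\hat\psi-\psi|\le2|\hat\varphi-\varphi|$.
Hence $E|\hat\psi(\vt)-\psi(\vt)|^2\le4/n$ for each $\vt\in Q$.
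For a random matrix ${\bf Y}$, write $\|{\bf Y}\|_*=(E\|{\bf Y}\|_F^2)^{1/2}$.

Let $\G_1$ be the matrix (\ref{eq:Ghat}), and let $\G_0$ be the same average with $\psi$ in place of $\hat\psi$.
The terms of $\G_0$ are independent with mean $\G$, so $\|\G_0-\G\|_*\le(\log2)^2\mu/\sqrt n$.
Conditionally on the draws in Step~1, each product of two values of $\hat\psi$ has root mean square error at most $4\log2/\sqrt n$.
The triangle inequality gives $\|\G_1-\G_0\|_*\le4(\log2)\mu/\sqrt n$.
Taking the symmetric part does not increase the error, so $\|\hat\G-\G\|_*\le4\mu/\sqrt n$.
By Markov's inequality, $\|\hat\G-\G\|_F\le\eta$ with probability at least $1-\varepsilon$.
On this event,
\begin{equation}
\G+\eta\I\preceq\hat\G+2\eta\I\preceq\G+3\eta\I. \label{eq:sandwich}
\end{equation}
In particular, the algorithm does not stop in Step~1, and $\hat R(i,S)\ge R(i,S)$ for all $i$ and $S$.

ii) Suppose that $\hat S_j\setminus\{j\}$ contains a non-ancestor of $x_j$, and let $x_l$ be the last of these in a true causal ordering.
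A descendant of $x_l$ is neither $x_j$ nor an ancestor of $x_j$, so $x_l$ has no descendant in $\hat S_j\setminus\{l\}$.
By Lemma~\ref{lem:private}, $\hat R(l,\hat S_j)\ge\gamma>\tau$, and the algorithm would not have stopped at $\hat S_j$. This proves (a).

iii) Under the conditions of (b), $R(i,S)>0$ implies $\hat R(i,S)\ge\gamma_*>\tau$.
If $R(i,S)=0$, then (\ref{eq:sandwich}) gives $\hat R(i,S)\le3\eta L^2\le\tau$.
So the algorithm performs a run of the procedure in Theorem~\ref{thm:main}. This proves (b).

iv) Consider a convergent sequence of models in the family.
The characteristic functions of the sources converge locally uniformly, and $|\varphi_a(\vm_a^T\vt)|\ge1/2$ on $Q$.
So the functions $\psi_a(\vm_a^T\vt)$ converge uniformly on $Q$, and by (\ref{eq:xi}) the matrices $\bH$ converge.
Thus $\gamma$ is continuous. It is positive by Lemma~\ref{lem:gram}, so it has a positive minimum on a compact family. \bsquare

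\subsubsection*{Proof of Theorem~\ref{thm:total}}
i) The $j$-th column of a triangular basis vanishes at all predecessors of $j$ in an associated ordering, and these include $S_j\setminus\{j\}$.
So it belongs to $\mathcal{A}_j$.
Conversely, take an admissible ordering in which the predecessors of $j$ are exactly $S_j\setminus\{j\}$, and a triangular basis for it.
Replacing the $j$-th column by any member of $\mathcal{A}_j$ gives a triangular basis again.

ii) It remains to compute the columns of $\M$ up to scale. We use the standard eigenvalue method \citep{Leurgans93,Goyal14}.
Let $\nu_l(\vm)=(\vm^\alpha)_{|\alpha|=l}$.
By Lemma~\ref{lem:gram}, the range of $\G$ is spanned by the $\nu_K(\vm_a)$.
Define linear maps by $(\Z_i\bm{y})_\beta=y_{\beta+\vd_i}$ for $|\beta|=K-1$, and put $\Z_{\vu}=\sum_iu_i\Z_i$. Then
\[
\Z_{\vu}\,\nu_K(\vm_a)=(\vu^T\vm_a)\,\nu_{K-1}(\vm_a).
\]
The $\nu_{K-1}(\vm_a)$ are linearly independent by Lemma~\ref{lem:sep}.
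So for almost every $\vu$, the map $\Z_{\vu}$ is a bijection from the range of $\G$ onto their span.
On the range of $\G$, the operator $\Z_{\vu}^{-1}\Z_{\vu'}$ has the eigenvectors $\nu_K(\vm_a)$ with eigenvalues $\vu'^T\vm_a/\vu^T\vm_a$.
These are distinct for almost every $\vu'$.
Applying $\Z_1,\dots,\Z_d$ to an eigenvector gives $m_{1a},\dots,m_{da}$ times a common non-zero vector. \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:hard}}
By Lemma~\ref{lem:equiv}, one or two triangular bases serve as a certificate, which gives membership in NP or coNP.

For hardness we list the columns of $\M$; any triangular basis then supplies $\B$ and $\bL$.
We describe a triangular basis in the order of deletion, that is, in reverse causal order.
Each index receives its own column, whose support consists of that index and of indices deleted before it.
Since $\A'$ and $\B'$ are polynomials in each other, their graphs have the same transitive closure.
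So the descendants of a variable are found by repeatedly following the supports of the assigned columns.

i) {\it Encoding trees.}
Let $(V,E)$ be a directed graph without loops in which every vertex is reachable from $s$ and no arc enters $s$.
Give each arc $a$ a weight $\theta_a\in\{1,2\}$.
Index the variables by $V\cup E$. The columns are $\vd_s$ and, for each arc $a=(u,v)$,
\[
\vc_a=\vd_a-\vd_u,\qquad \vc'_a=\vd_v+\vd_a-(1+\theta_a)\vd_u.
\]
Only these two columns involve the index $a$, and both involve $u$.
So $a$ is deleted after $u$, and neither column can be assigned to $u$.
Therefore $s$ receives $\vd_s$, and each $v\ne s$ receives $\vc'_a$ for some arc $a=(u,v)$.
That arc then receives $\vc_a$, and $u$ is deleted before $v$.
The arcs chosen in this way form a spanning tree $T$ directed away from $s$.

Every such tree occurs. Delete $s$, then the tree arcs and their heads working outwards, and finally each remaining arc $a$ with the column $\vc_a$.

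In every triangular basis, the unused columns are one of $\vc_a,\vc'_a$ for each $a\notin T$.
They are linearly independent, because each has its own coordinate $a$.
So $\bL'$ has full column rank in all equivalent models.

ii) {\it Part (a).}
Let $\bm{\omega}^T$ be row $s$ of $\A'^{-1}=\I-\B'$.
Then $\omega_s=1$, and $\bm{\omega}$ is orthogonal to $\vc_a$ and $\vc'_a$ for each tree arc $a=(u,v)$.
This gives $\omega_a=\omega_u$ and $\omega_v=\theta_a\omega_u$.
Hence, for a vertex $t\ne s$, the number $-b'_{st}$ is the product of the weights on the path from $s$ to $t$ in $T$.
The descendants of $x_t$ are indexed by the other vertices and the arcs of this path.

Given a directed graph and distinct vertices $s,u_*,v_*,t$, it is NP-complete to decide whether there are vertex-disjoint paths from $s$ to $u_*$ and from $v_*$ to $t$ \citep{Fortune80}.
We may assume that $u_*$ is reachable from $s$.
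Add the arcs $a_*=(u_*,v_*)$ and $(s,t)$ if they are absent.
Then remove loops, arcs into $s$ and vertices not reachable from $s$.
The disjoint paths exist if and only if some simple path from $s$ to $t$ uses $a_*$.

Give $a_*$ weight two and all other arcs weight one.
Every simple path from $s$ extends to a spanning tree directed away from $s$.
So $b'_{st}=-1$ occurs in some equivalent model, by way of the arc $(s,t)$.
The only other possible value is $-2$, and it occurs if and only if the disjoint paths exist.
The same condition decides whether $x_t$ is an ancestor of $x_{a_*}$ in some equivalent model.

iii) {\it Part (b).}
It is NP-complete to decide whether a directed graph $(V_0,E_0)$ has a Hamiltonian path from $s$ to $t\neq s$ \citep{Garey79}.
We may assume that the graph satisfies the conditions in i).
Form $(V,E)$ by adding a vertex $i$ with the arc $(s,i)$ and, for each $u\in V_0\setminus\{t\}$, a vertex $u'$ with the arcs $(s,u')$ and $(i,u')$.
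All weights are one.
For $u\in V_0\setminus\{t\}$, let $C_u$ consist of $(i,u')$ and the arcs of $E_0$ that leave $u$. These sets are disjoint.

On a new set $W$ of coordinates, choose vectors $\bm{\zeta}_a$ $(a\in E)$ such that a set of arcs has linearly independent vectors if and only if it contains no $C_u$.
To do so, give each $C_u$ its own $|C_u|-1$ unit vectors and their sum, and give each other arc its own unit vector.
The variables are indexed by $V$, $E$, $W$, a new index $j$, and a copy $\bar y$ of each $y\in V\cup E$. The columns are
\begin{gather*}
\vd_o\ \ (o\in W),\qquad \vd_s+\sum_{o\in W}\vd_o,\qquad \vc_a+\bm{\zeta}_a,\ \ \vc'_a+\bm{\zeta}_a\ \ (a\in E),\\
\vd_j+\sum_{u\in V_0\setminus\{t\}}\vd_{u'},\qquad \vd_{\bar y}+l\,\vd_y\ \ (y\in V\cup E,\ l=1,2,3).
\end{gather*}

The index $j$ must receive the only column that involves it.
Each $\bar y$ is deleted after $y$, so it receives one of its three columns and the other two stay unused.
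The argument in i) now applies to $V\cup E$. It yields a tree $T$ and shows that $s$ receives $\vd_s+\sum_o\vd_o$.
So all of $W$ is deleted before all of $V\cup E$, and each $o\in W$ receives $\vd_o$.
Every tree occurs: delete $W$ first, then $V\cup E$ as in i), and then the rest.

The unused columns of the last type form a basis of the space spanned by all $\vd_y$ and $\vd_{\bar y}$.
Modulo this space, the other unused columns are the $\bm{\zeta}_a$ with $a\notin T$.
Hence $\bL'$ has full column rank if and only if $T$ meets every $C_u$.
A tree containing all the arcs $(i,u')$ has this property, and we take its model as the input.

Finally, $x_j$ is an ancestor of $x_i$ if and only if $T$ contains some arc $(i,u')$.
So this relation fails in some equivalent model of full rank if and only if $(V_0,E_0)$ has a spanning tree directed away from $s$ in which every $u\ne t$ has an outgoing arc.
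Such a tree has $|V_0|-1$ arcs, so each $u\ne t$ has exactly one outgoing arc and $t$ has none.
These trees are precisely the Hamiltonian paths from $s$ to $t$. \bsquare

\end{document}
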